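# How Many Rankings Is a Mallows Component Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mixed Membership Mallows Model (M4) extends an earlier model of pairwise comparisons by replacing each latent ranking with a noisy Mallows component. We ask how many noiseless rankings the earlier model needs to imitate M4. For one component on $Q$ items with dispersion $0<\phi\le1/20$, the answer is $\frac{25}{16}Q+O(1)$, and we also find the leading term as a function of the accuracy. For every fixed dispersion in $(0,1)$, the answer lies between $(1-o(1))Q$ and $\frac{13}{8}Q+O(1)$. For $K=o(Q)$ random components these costs add up. Finite data behave differently: $O(K\log n)$ rankings are indistinguishable from M4 on $n$ comparisons, and this order is optimal. The lower bounds come from a parity obstruction forced by transitivity and from the arithmetic of Mallows probabilities.

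## 1 Introduction

M4 [1] offers two explanations for a user who contradicts herself. She may switch between latent factors (*inconsistency*), or one factor may give random answers (*noise*). Its predecessor [2] has only the first mechanism and is the zero-dispersion case of M4.

The inclusion also runs backwards. A Mallows distribution is a mixture of $Q!$ rankings, so every M4 is an instance of [2] with more factors. What M4 gains is therefore parsimony, and we ask how much.

**Theorem 1.** (Informal) *Fix a positive dispersion. To replace $K=o(Q)$ random Mallows components by noiseless rankings:*

*(a) $\Theta(KQ)$ rankings are necessary and sufficient for an exact match. For small dispersion the leading constant is $25/16$.*

*(b) $O(K\log n)$ rankings suffice to fool every test on $n$ comparisons, and this order cannot be improved in general.*

The constant has a combinatorial source. Group the pairs of items by their distance in the reference ranking. Each distance above $Q/2$ costs one ranking, and each distance between $Q/4$ and $Q/2$ costs two. Below $Q/4$, every four distances cost nine.

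**Related Work:** We know of no earlier study of this quantity for Mallows models. The closest lines of work are the following.

*Sparse Choice Models:* Farias, Jagabathula and Shah [3] study the sparsest distribution on rankings with given marginals. For pairwise marginals, Carathéodory's theorem gives $\binom Q2+1$ rankings, and a dimension count shows that generic marginals need that many. Sampling achieves accuracy $\varepsilon$ with $O(\varepsilon^{-2}\log Q)$ rankings; see [4, 5] for such sketches. For Mallows marginals we improve the first bound quadratically and the second exponentially, with matching lower bounds.

*Voting and Order Dimension:* McGarvey [6] and Erdős and Moser [7] realize any majority relation with few voters. They prescribe only the winner of each pair, for which one voter suffices here. Our splitting of a band into three rankings is in the spirit of Rabinovitch's theorem that semiorders have dimension at most three [8].

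*Mixtures of Mallows Models:* Liu and Moitra [9] and Mao and Wu [10] learn a fixed number of components from full rankings. Mao and Wu also determine how many joint comparisons identify a mixture of noiseless rankings. Neither work counts the rankings needed to imitate a noisy component.

Table 1: Rankings needed for the pairwise marginals of one Mallows component with fixed $\phi$.

| Method | Exact | Accuracy $\varepsilon$, for $Q\gg\log(1/\varepsilon)$ |
|---|---|---|
| Carathéodory; sampling | $\le\binom Q2+1$ | $O(\varepsilon^{-2}\log Q)$ |
| This work, $0<\phi<1$ | $(1-o(1))Q$ to $\frac{13}8Q+O(1)$ | $\Theta(\log(1/\varepsilon))$ |
| This work, $0<\phi\le\frac1{20}$ | $\frac{25}{16}Q+O(1)$ | $(\frac94+o(1))\log_{1/\phi}(1/\varepsilon)$ |

## 2 Mixed Membership Mallows Models and Their Noiseless Size

Component $j\in\{1,\dots,K\}$ gives a ranking probability proportional to $\phi$ raised to its Kendall distance from a reference ranking $\sigma_j$. The **ranking matrix** $\boldsymbol\beta$ has one row for each ordered pair of items. Its column $\beta_j$ lists the preference probabilities under component $j$.

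Each of $M$ users draws mixing weights $\boldsymbol\theta$ from a prior with $\mathbf R=\mathbb E\,\boldsymbol\theta\boldsymbol\theta^\top$. She then compares $N$ pairs, drawn independently from a distribution $\mu$ of full support. Given $\boldsymbol\theta$, her answers are independent, with probabilities $\boldsymbol{\beta\theta}$.

A **noiseless model** is the case $\phi=0$, with any number of rankings and any prior. We identify a ranking with its 0/1 column.

Throughout, $\phi\in(0,1)$ is fixed, and constants may depend on it. The upper bounds work column by column, so they also apply to unequal dispersions.

**Definition 1. (Noiseless Size)** *For $\varepsilon\ge0$, let $r(\boldsymbol\beta,\varepsilon)$ be the least number of rankings whose convex hull comes within $\varepsilon$ of every column of $\boldsymbol\beta$ in the maximum norm.*

**Connection to the observations.** This number controls imitation of the data.

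**Proposition 1.** *a) For every prior, some noiseless model with $r(\boldsymbol\beta,\varepsilon)$ rankings generates data within total variation distance $MN\varepsilon$ of M4.*

*b) Suppose the support of the prior contains the vertices of the simplex, as for Dirichlet and mixture priors. Then a noiseless model that agrees with M4 for every $N$ has at least $r(\boldsymbol\beta,0)$ rankings.*

The imitating prior in a) has a correlation matrix of rank at most $K$. It therefore does not contradict the guarantees of [2], which assume full rank.

**Reduction to a gap profile.** When treating one component, we label the items $0,\dots,Q-1$ in reference order. A pair $(x,y)$ with $x<y$ has *gap* $y-x$. A ranking *inverts* the pair if it puts $y$ first. By Mallows' formula [11], also stated in [10, §1.3], a pair with gap $d$ is inverted with probability

$$q_d=\frac{d\phi^d}{1-\phi^d}-\frac{(d+1)\phi^{d+1}}{1-\phi^{d+1}}. \tag{1}$$

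We use (1) to define $q_d$ for all $d\ge1$.

**Proposition 2.** *The differences $q_d-q_{d+1}$ are positive and nonincreasing, $q_1<1/2$, and $q_d\sim(1-\phi)d\phi^d$. If $\phi\le1/8$, each difference is at most half of the previous one.*

The number of gaps that matter at accuracy $\varepsilon$ is

$$D=\#\{1\le d\le Q-1:\ q_d>\varepsilon\}.$$

Their cost will be

$$F_Q(D)=D+\min\{D,Q/2\}+\tfrac14\min\{D,Q/4\}.$$

## 3 Overview of Construction, Key Insights, and Theoretical Results

### 3.1 Building a Mallows Column from Delays

For a set $L$ of items, the **delay** $\rho(L,d)$ sorts the items by the key $x+(d+\frac12)\mathbb I(x\in L)$. It inverts $(x,y)$ exactly when $x\in L$, $y\notin L$ and $y-x\le d$. We call $d$ its *width*.

**Bands.** Let $B_d$ be the set of pairs with gap at most $d$. Cut the items into consecutive blocks of length $d$, and let $L$ be the union of alternate blocks. Then $B_d$ is partitioned by the inversions of three rankings: $\rho(L,d)$, $\rho(L^c,d)$, and the ranking that reverses each block. We call these the *band triple* of width $d$.

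**Chains.** Fix $L$ and widths $d_1<d_2<\cdots$. Let $v_1\ge v_2\ge\cdots$ be *levels* that are eventually zero. The corresponding *chain* gives $\rho(L,d_i)$ weight $v_i-v_{i+1}$. A pair with $x\in L$ and $y\notin L$ is then inverted with total weight $v_i$, where $d_i$ is the smallest width that is at least $y-x$.

Band triples alone cost three rankings per gap. Algorithm 1 saves by using periodic sets $L$ whose unwanted inversions compensate for one another.

---

**Algorithm 1** Replace a Mallows Column by Rankings

**Input:** $Q,\phi,\varepsilon$. Put $h=\lceil Q/4\rceil$. Put $\delta_d=q_d-q_{d+1}$ for $d\le D$, and $\delta_d=0$ otherwise.

1. If $D=Q-1$, give weight $q_Q$ to the full reversal.

2. *(Only if $\phi>1/8$.)* Fix $d_0$ with $3d_0q_{d_0}\le1-2q_1$. For each $2\le b\le d_0$ and each of the $b$ offsets, give weight $\delta_{b-1}-\delta_b$ to the ranking that reverses consecutive blocks of length $b$. Then replace each $\delta_d$ by $\delta_{\max\{d,d_0\}}$.

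3. *(Long gaps.)* Split the items into consecutive intervals $U_1,\dots,U_4$ of size at most $h$. For each $d\ge h$, give weight $\delta_d$ to each of:
   - $\rho(U_1\cup U_2,d)$;
   - $\rho(U_1,d)$ on $U_1\cup U_2$, followed by $\rho(U_3,d)$ on $U_3\cup U_4$;
   - the ranking that reverses each $U_i$.

4. *(Short gaps.)* Reset $\delta_d=0$ for $d\ge h$, and put $p_d=\sum_{e\ge d}\delta_e$.

   If $\phi>1/8$, use:
   - the band triple of each even width $d$, with weight $p_d-p_{d+2}$;
   - chains on the odd items and on the even items, with level $\delta_d$ at each odd width $d$.

   If $\phi\le1/8$, put $\alpha_m=\delta_{4m-2}+\delta_{4m-1}$ and use:
   - the band triple of each width $4m$, with weight $p_{4m}-p_{4m+4}$;
   - chains on $\{0,1\bmod4\}$ and on $\{2,3\bmod4\}$, with level $\alpha_m$ at width $4m-2$;
   - a chain on the odd items, with level $\delta_d$ at each odd width $d$;
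   - a chain on the even items, with level $\delta_{4m-3}+\alpha_m$ at width $4m-3$ and level $\delta_{4m-1}-\alpha_{m+1}$ at width $4m-1$.

5. Give the remaining weight to the reference ranking.

---

**Lemma 1.** *Algorithm 1 returns a probability distribution whose pairwise marginals are within $\varepsilon$ of the Mallows column. For $\phi\le1/8$ it uses at most $F_Q(D)+O(1)$ rankings. For every $\phi$ it uses at most $F_Q(D)+\frac14\min\{D,Q/4\}+O(1)$.*

### 3.2 Why Fewer Rankings Cannot Suffice

**Transitivity – each gap needs its own rankings.** The *reach* of a ranking is the largest gap that it inverts. A ranking of reach $d$ has weight at most $q_d+\varepsilon$. For small $\phi$, gap $d$ must therefore be served mainly by rankings of reach exactly $d$.

No such ranking inverts both $(x,x+d)$ and $(x+d,x+2d)$, so two are needed when $d<Q/2$. If exactly two are used, they two-color the pairs of gap $d$. Below $Q/4$, the colorings of gaps $4m,\dots,4m-3$ turn out to be incompatible.

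**Lemma 2.** *Let $1\le D'\le Q-1$. Suppose that a mixture of $k$ rankings is within $\varepsilon\le q_{D'}$ of the Mallows column. Then at least $cD'-O(\log 2k)$ of these rankings have reach in $[1,D']$, where $c>0$.*

*If $\phi\le1/20$, at least $F_Q(D')-O(\log 2k)$ do. The error term is $O(1)$ when $\varepsilon=0$ and $D'=Q-1$.*

**Arithmetic – the probabilities are almost independent.** With only two comparisons per user, an imitating model need not have the Mallows columns in its convex hull. It must still have them in its linear span. Positivity is then unavailable, and we use the denominators in (1) instead.

**Lemma 3.** *For all sufficiently large $m$, every integer relation $b_0+\sum_{d=1}^m b_dq_d=0$ with $b_m\ne0$ has $|b_m|\ge e^{\sqrt m}$.*

**Size and sample bounds.** We first state the result for one component.

**Theorem 2.** *Let $K=1$.*

*a) If $\phi\le1/20$, then for all $Q$ and $\varepsilon$,*

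$$r(\boldsymbol\beta,\varepsilon)=F_Q(D)+O(\log(D+2)),\qquad r(\boldsymbol\beta,0)=\tfrac{25}{16}Q+O(1).$$

*b) For every $\phi\in(0,1)$, we have $r(\boldsymbol\beta,\varepsilon)=\Theta(D+1)$ and*

$$(1-o(1))Q\le r(\boldsymbol\beta,0)\le\tfrac{13}8Q+O(1).$$

For arbitrary reference rankings, the upper bounds multiply by $K$. Under the prior on reference rankings used in [1], so do the lower bounds.

**Theorem 3.** *Let $\sigma_1,\dots,\sigma_K$ be independent and uniform. Each of the following holds with probability tending to one as $Q\to\infty$.*

*a) If $\phi\le1/20$, $K\le Q$ and $\log(2K)=o(D)$, then $r(\boldsymbol\beta,\varepsilon)=(1+o(1))KF_Q(D)$. In particular, $r(\boldsymbol\beta,0)=(\frac{25}{16}+o(1))KQ$.*

*b) Let $\phi\in(0,1)$ and $K=o(Q)$. For every prior with $\mathbf R$ of full rank, every noiseless model that agrees with M4 for $N=2$ has at least $(1-o(1))KQ$ rankings.*

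*c) Let $\phi\in(0,1)$ and $K$ be fixed. Let $N=2$, let $\mu$ be uniform, and let the prior be uniform on the vertices of the simplex. For $Q^{10}\le M\le e^Q$, the smallest noiseless model whose data are within total variation distance $1/2$ of M4 has $\Theta(K\log M)$ rankings. The implied constants depend only on $\phi$.*

The proofs are in the supplementary material. We do not determine the leading constant for $\phi>1/20$.

## 4 A Worked Example

The simulations in [1] include $Q=100$ and $\phi=0.1$. For these values and $\varepsilon=0$, Algorithm 1 uses $75+25+1$ rankings for long gaps and $6\cdot9$ for short gaps. With the reference ranking and its reversal, this makes 157 rankings. Carathéodory's bound is 4951. At accuracy $10^{-9}$ we have $D=9$, and 21 rankings suffice.

## Supplementary Material

### A. Proofs of Propositions 1 and 2

*Proposition 1.* For a), let $w_j$ be mixture weights that approximate $\beta_j$. Give a user with weights $\boldsymbol\theta$ the noiseless weights $\sum_j\theta_jw_j$. Each of the $MN$ answers can then be coupled to disagree with probability at most $\varepsilon$.

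For b), the laws for all $N$ determine all moments of the bounded vector $\boldsymbol{\beta\theta}$, and hence its law. The support of this law contains each $\beta_j$. It also lies in the convex hull of the noiseless rankings. ∎

*Proposition 2.* Put $a=\log(1/\phi)$, $f(u)=u/(e^u-1)$ and $H_d=f(ad)/a$, so that $q_d=H_d-H_{d+1}$. For $u=2y>0$,

$$f''(u)=\frac{y\coth y-1}{2\sinh^2y}>0.$$

The derivative $f'''(u)$ has the sign of $3\sinh u-u(2+\cosh u)$, whose Taylor coefficients are all nonpositive. This proves the claims about positivity and monotonicity. The value $q_1=\phi/(1+\phi)$ and the asymptotics follow from (1).

If $\phi\le1/8$, then $H_{d+1}\le2\phi H_d\le H_d/4$. Hence $q_{d+1}\le q_d/3$, and $q_{d+1}-q_{d+2}\le q_d/3\le(q_d-q_{d+1})/2$. ∎

### B. Proof of Lemma 1

**Marginals.** We show that Steps 2–4 invert each pair of gap $e$ with weight $\sum_{d\ge e}\delta_d$, computed with the initial $\delta$. This sum is $(q_e-q_{D+1})_+$. If $D<Q-1$, its error is at most $q_{D+1}\le\varepsilon$. If $D=Q-1$, Step 1 makes it exact.

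In Step 2, a pair of gap $e$ shares a block for $(b-e)_+$ offsets. It therefore receives

$$\sum_{b=2}^{d_0}(\delta_{b-1}-\delta_b)(b-e)_+=\sum_{d\ge e}\bigl(\delta_d-\delta_{\max\{d,d_0\}}\bigr),$$

which is the amount removed from $\delta$. In Step 3, the three inversion sets partition $B_d$.

It remains to show that Step 4 supplies $p_e$. For $\phi>1/8$, an even gap receives $p_e$ and an odd gap receives $p_{e+1}+\delta_e$.

For $\phi\le1/8$, the band triples give $p_{4m}$ to each of the gaps $4m-3,\dots,4m$. The chains add the following amounts to a pair $(x,x+e)$.

| Gap $e$ | $x$ | Chains mod 4 | Parity chains |
|---|---|---|---|
| $4m$ | any | $0$ | $0$ |
| $4m-1$ | odd | $0$ | $\delta_{4m-1}$ |
| $4m-1$ | even | $\alpha_{m+1}$ | $\delta_{4m-1}-\alpha_{m+1}$ |
| $4m-2$ | any | $\alpha_m$ | $0$ |
| $4m-3$ | odd | $\alpha_m$ | $\delta_{4m-3}$ |
| $4m-3$ | even | $0$ | $\delta_{4m-3}+\alpha_m$ |

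In each row the two amounts sum to $p_e-p_{4m}$.

**Weights.** All levels are nonincreasing by Proposition 2. The only case that needs a computation is the even chain for $\phi\le1/8$, where

$$\delta_{4m+1}+2\alpha_{m+1}\le\left(\tfrac14+\tfrac14+\tfrac18\right)\delta_{4m-1}\le\delta_{4m-1}.$$

Steps 3 and 4 spend at most $3\sum_d\delta_d$, with $\delta$ taken as it enters Step 3. For $\phi\le1/8$, Steps 1–4 thus spend at most $3q_1<1$. Otherwise, Steps 1 and 2 spend at most $2q_1$ by summation by parts, and Steps 3 and 4 spend at most $3d_0q_{d_0}$. In both cases the weight in Step 5 is nonnegative.

**Count.** Steps 1, 2 and 5 use $O(1)$ rankings. In Step 3, the second ranking is the same for all $d\ge2h-1$, and the third does not depend on $d$. So Step 3 uses at most

$$(D-h)_++(\min\{D,2h\}-h)_++O(1)$$

rankings. Step 4 uses at most $\frac94\min\{D,h\}+O(1)$ if $\phi\le1/8$, and at most $\frac52\min\{D,h\}+O(1)$ otherwise. Adding these counts proves the lemma. ∎

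### C. Proof of Lemma 2

For $d\le D'$, let $n_d$ count the rankings of reach $d$, and put $n_d=0$ for $d>D'$. Let $t_d$ be the total weight of all rankings of reach greater than $d$. A ranking of reach $g\ge1$ has weight at most $q_g+\varepsilon$, so

$$t_d\le\sum_{g>d}n_gq_g+2kq_{D'}.$$

By Proposition 2, $\gamma_0=\sup_dq_{d+1}/q_d<1$. Choose $D_0=D'-O(\log2k)$ so that $(2k+2)q_{D'}\le q_d/100$ for all $1\le d\le D_0$. For these $d$,

$$y_d:=\frac{t_d+2\varepsilon}{q_d}\le\sum_{g>d}n_g\frac{q_g}{q_d}+\frac1{100}. \tag{2}$$

If $\varepsilon=0$ and $D'=Q-1$, the term $2kq_{D'}$ is absent and we take $D_0=D'$.

Since $t_{d-1}\ge q_d-\varepsilon$, we also have $\sum_{g\ge d}n_g\gamma_0^{g-d}\ge0.99$. Summing over $d\le D_0$ gives $\sum_gn_g\ge0.99(1-\gamma_0)D_0$. This is the first assertion. The second rests on two claims.

**Claim 1.** *If $y_d<1$, then $n_d\ge1$. If also $2d\le Q-1$, then $n_d\ge2$.*

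Rankings of larger reach supply less than $q_d-\varepsilon$. So each pair of gap $d$ is inverted by some ranking of reach $d$. By transitivity, no such ranking inverts both $(0,d)$ and $(d,2d)$.

**Claim 2.** *Let $4\mid d$ and $4d+2\le Q$. It is impossible that $n_e=2$ and $y_e<1/2$ for all $e\in\{d-3,\dots,d\}$.*

Suppose otherwise. For each such $e$, one of the two rankings of reach $e$ inverts $(0,e)$, the other inverts $(e,2e)$, and neither inverts both. Each therefore has weight at least

$$q_e-\varepsilon-t_e>q_e/2+\varepsilon. \tag{3}$$

It follows that every pair $(x,x+e)$ is inverted by exactly one of the two. Record which one by a color $c_e(x)\in\mathbb Z_2$. Transitivity gives $c_e(x+e)=c_e(x)+1$.

For $1\le x\le Q-1-e$, define the switch indicator $s_e(x)=c_e(x)+c_e(x-1)$. It has period $e$, and any $e$ consecutive positions contain an odd number of switches.

Now fix $e\in\{d,d-1,d-2\}$. Let $P_x=(x,x+e-1)$ and $Z_e=[e,Q-2e]$. We make two observations.

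(i) *If $s_e(x)=0$, a ranking of reach $e$ inverts $P_x$.* One such ranking inverts both $(x-1,x+e-1)$ and $(x,x+e)$. It does not invert $(x-1,x+e)$. So it lists these items in the order $x+e-1,\ x-1,\ x+e,\ x$.

(ii) *If $s_e(x)=1$ and $x\in Z_e$, neither ranking of reach $e$ inverts $P_x$.* The ranking of color $c_e(x-1)=c_e(x-e)$ inverts $(x-e,x)$. The ranking of color $c_e(x)=c_e(x+e-1)$ inverts $(x+e-1,x+2e-1)$. In either one, inverting $P_x$ as well would invert a pair of gap $2e-1>e$.

Call a color of gap $e-1$ *light* if the weight $w$ of its ranking satisfies $q_{e-1}-w<q_e/2$. The rankings of reach at least $e$ invert $P_x$ with total weight within $\varepsilon$ of $q_{e-1}-w$, where $w$ belongs to the color $c_{e-1}(x)$. In situation (i), that color is not light, by (3). In situation (ii), it is light, because $t_e+\varepsilon<q_e/2$.

The interval $Z_e$ has at least $e$ points, so it contains a switch, and a light color exists. This leaves two cases.

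- **(A$_e$)** Both colors are light. Then $s_e\equiv1$ by (i), and so $e$ is odd.
- **(B$_e$)** Exactly one color is light, and we name it 1. Then $c_{e-1}=s_e$ on $Z_e$. For $e\le x\le Q-3e$, this gives

$$s_e(x)=s_e(x+e)=c_{e-1}(x+e)=c_{e-1}(x+1)+1=s_e(x+1)+1. \tag{4}$$

Since $d$ is even, (B$_d$) holds. By (4), $c_{d-1}=s_d$ alternates on $[d,d+3]$. Hence $s_{d-1}=1$ at $d+1$, $d+2$ and $d+3$.

If (A$_{d-1}$) held, then $c_{d-1}$ would alternate everywhere, and $s_d$ would alternate on $Z_d$. Then $d$ consecutive positions would contain $d/2$ switches, which is an even number. So (B$_{d-1}$) holds.

Consequently $c_{d-2}=1$ at $d+1$, $d+2$ and $d+3$, so that $s_{d-2}(d+2)=s_{d-2}(d+3)=0$. This contradicts (A$_{d-2}$). By (4) it also contradicts (B$_{d-2}$). Claim 2 follows.

**Counting.** Let $\phi\le1/20$ and $\gamma=1/19$. Beyond a constant $d_1$ we have $q_{d+1}/q_d\le\gamma$.

Group the gaps into $J_m=\{4m-3,\dots,4m\}$, and put $N_m=\sum_{d\in J_m}n_d$. Give each group inside $[d_1,D_0]$ a quota:

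- 9 if $16m+2\le Q$;
- otherwise 8 if $8m\le Q-1$;
- otherwise 4.

The quotas sum to $F_Q(D')-O(1+D'-D_0)$.

Call $m$ *regular* if $N_m+\dots+N_{m+i-1}<9i$ for every $i\ge1$. If $m$ is regular and $d\in J_m$, then $n_{d+1}+\dots+n_{d+4i}\le9i+8$ for all $i$. So (2) gives

$$y_d\le17\gamma+9(\gamma^5+\gamma^9+\cdots)+0.01<1.$$

By Claim 1, a regular group with quota 4 or 8 meets its quota.

Suppose a regular group had quota 9. Claim 1 and $N_m\le8$ would force all four of its counts to equal 2. The next $i$ groups would then hold at most $9i$ rankings, for every $i$. At $d=4m$, the sum in (2) would be at most $9(\gamma+\gamma^5+\cdots)<0.48$. At the other three gaps it would be at most $\gamma(2+0.48)$. Thus $y_d<1/2$ throughout $J_m$, contrary to Claim 2. So no group with quota 9 is regular.

Finally, scan the groups in increasing order. At a regular group, collect its quota and advance by one. At any other group, some run of $i$ groups starting there holds at least $9i$ rankings. These cover all quotas in the run, and we advance by $i$. Hence $\sum_dn_d$ is at least the sum of the quotas. ∎

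### D. Proof of Lemma 3

The argument adapts the cyclotomic estimates used for primitive divisors [12]. Put $z=1/\phi$ and $n=m+1$. By (1), the relation becomes

$$\frac{nb_m}{z^n-1}=a_0+\sum_{d=1}^{n-1}\frac{a_d}{z^d-1},\qquad a_d\in\mathbb Z. \tag{5}$$

If $z$ is transcendental, (5) is an identity of rational functions. That is impossible, because only the left side has a pole at a primitive $n$th root of unity.

So let $z$ be algebraic, with conjugates $z_1,\dots,z_t$. Let $\ell\ge1$ be the leading coefficient of its primitive minimal polynomial, and let $\Phi_n$ be the $n$th cyclotomic polynomial.

Let $v$ be the valuation at a prime ideal of $\mathbb Q(z)$ with $v(\Phi_n(z))>0$. Then $v(z)=0$. For $d<n$, put $g=\gcd(d,n)$. Since $(X^g-1)\Phi_n(X)$ divides $X^n-1$ in $\mathbb Z[X]$,

$$v(z^n-1)\ge v(z^g-1)+v(\Phi_n(z)).$$

We also have $v(z^g-1)=\min\{v(z^d-1),v(z^n-1)\}$, and so $v(z^d-1)=v(z^g-1)$. Multiplying (5) by $z^n-1$ now shows that $v(nb_m)\ge v(\Phi_n(z))$.

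Thus the numerator ideal of $\Phi_n(z)$ divides $nb_m$. The denominator ideal of $\Phi_n(z)$ has norm $\ell^{\deg\Phi_n}$. Taking norms gives

$$|nb_m|^t\ge\ell^{\deg\Phi_n}\prod_i|\Phi_n(z_i)|.$$

We use the following consequence of Baker's theorem [13]. If $\xi$ is algebraic, has modulus one and is not a root of unity, then $|\xi^e-1|\ge(2e)^{-C(\xi)}$ for all integers $e\ge1$. No $z_i$ is a root of unity, so every conjugate satisfies

$$\log|z_i^e-1|=e\log\max\{1,|z_i|\}+O(\log2e).$$

Möbius inversion over the $n^{o(1)}$ divisors of $n$ yields

$$t\log|nb_m|\ge\deg\Phi_n\cdot\log\Bigl(\ell\prod_i\max\{1,|z_i|\}\Bigr)-n^{o(1)}.$$

The logarithm on the right is at least $\log z>0$, and $\deg\Phi_n=n^{1-o(1)}$. The lemma follows. ∎

### E. Proofs of Theorems 2 and 3

*Theorem 2.* Combine Lemma 1 with Lemma 2 for $D'=D$; the case $D=0$ needs only Lemma 1. By Lemma 1, an optimal mixture has $k=O(D+1)$, which bounds the error terms. The remaining bound $(1-o(1))Q$ is the case $K=1$ of Theorem 3b. ∎

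*Theorem 3a.* The upper bound is Lemma 1, applied to each column.

For the lower bound, let $s=\lceil Q^{2/3}\rceil$. For $j\ne j'$, the first $s$ items of $\sigma_j$ avoid the last $s$ items of $\sigma_{j'}$ with probability at most $e^{-s^2/Q}$. Take a union bound over ordered pairs $(j,j')$. With probability tending to one, any two reference rankings then disagree on some pair whose gap exceeds $Q-2s$ in both. On this event,

$$\text{no ranking has reach at most }Q-2s\text{ relative to two different }\sigma_j. \tag{6}$$

Apply Lemma 2 to each column with $D'=\min\{D,Q-2s\}$. By (6), the counted sets are disjoint. An optimal family has $O(KD)$ members, so

$$r(\boldsymbol\beta,\varepsilon)\ge K\bigl(F_Q(D')-O(\log(2KD))\bigr)=(1-o(1))KF_Q(D).\qquad∎$$

*Theorem 3b.* Encode rankings as sign vectors indexed by the $\binom Q2$ pairs. Let $u_{j,d}$ agree with the sign vector of $\sigma_j$ on pairs of gap $d$ in $\sigma_j$, and vanish elsewhere. Component $j$ has mean sign vector

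$$A_j=\sum_d(1-2q_d)u_{j,d}.$$

The law of two comparisons determines $\mathbf A\mathbf R\mathbf A^\top$, where $\mathbf A=(A_1,\dots,A_K)$. Since $\mathbf R$ has full rank, the range of this matrix is the span of the $A_j$. So every $A_j$ lies in the span of the $k$ sign vectors of an imitating model.

Let $V$ be the span of all $u_{j,d}$ with $d>Q^{2/3}$, and let $n=\dim V$. We claim that $k>(1-Q^{-1/4})n$ for large $Q$. Suppose not, and choose $n$ coordinates on which $V$ restricts isomorphically.

Siegel's lemma [14] states that $k<n$ homogeneous linear equations in $n$ unknowns, with coefficients $\pm1$, have a nonzero integer solution with entries at most $n^{k/(n-k)}$ in absolute value. We thus obtain a nonzero integer vector $b$, supported on the chosen coordinates and orthogonal to all $k$ sign vectors, with

$$\log\|b\|_\infty=O(Q^{1/4}\log Q).$$

For each $j$, the equation $\langle b,A_j\rangle=0$ is an integer relation among $1,q_1,\dots,q_{Q-1}$. The coefficient of $q_d$ is $-2\langle b,u_{j,d}\rangle$, which is smaller than $\exp(Q^{1/3})$ in absolute value. By Lemma 3, it vanishes for every $d>Q^{2/3}$. So $b\perp V$, contradicting the choice of coordinates. This proves the claim.

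It remains to show that $n=(1-o(1))KQ$. For fixed $j$, the $u_{j,d}$ are orthogonal, with squared norms $Q-d$. For $j\ne j'$, condition on $\sigma_j$. Then $\langle u_{j,d},u_{j',d'}\rangle$ is a sum of $Q-d$ terms, one for each pair of gap $d$. Each term has second moment $2(Q-d')/(Q(Q-1))$.

Terms from disjoint pairs are orthogonal, because exchanging the two items of one pair flips only that term. Each pair meets at most two others. Therefore

$$\mathbb E\,\frac{\langle u_{j,d},u_{j',d'}\rangle^2}{(Q-d)(Q-d')}\le\frac6{Q(Q-1)}.$$

Let $\Gamma$ be the Gram matrix of the $(1-o(1))KQ$ normalized vectors that span $V$. Its nullity is at most $\|\Gamma-I\|_F^2$, whose expectation is $O(K^2)=o(KQ)$. Markov's inequality completes the proof. ∎

*Theorem 3c.* For the upper bound, use Lemma 1 and Proposition 1a with $\varepsilon=1/(4M)$, so that $D=O(\log M)$.

The lower bound uses the approximately novel pairs of [1]. Generate each $\sigma_j$ by sorting independent uniform keys in $[0,1]$. Since $K$ is fixed, the following hold for every $j$ with probability tending to one:

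- some item has its $j$th key below $1/3$ and all its other keys above $2/3$;
- another item has the opposite pattern;
- at least $Q/4$ of the $j$th keys lie in the middle third.

These two items form an ordered pair $w_j$. Its probability is at least $1/2$ under component $j$, and at most $q_{\lceil Q/4\rceil}$ under every other component. Given that a user's first outcome is $w_j$, her second answer therefore follows $\beta_j$ up to error $2Kq_{\lceil Q/4\rceil}$. In a noiseless model, the corresponding conditional probabilities are a convex combination of its rankings.

Suppose a noiseless model with $k$ rankings generates data within distance $1/2$ of M4. By Chebyshev's inequality, every event concerning one user has probabilities within $4/\sqrt M$ in the two models. Under M4, the event that the first outcome is $w_j$ and the second pair is a specified one has probability at least $1/(KQ^4)$. Dividing these probabilities, we find that every $\beta_j$ is within

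$$O\bigl(KQ^4/\sqrt M+Kq_{\lceil Q/4\rceil}\bigr)\le M^{-c_1}$$

of the convex hull of the $k$ rankings. Here $c_1>0$ depends only on $\phi$, and we used $Q^{10}\le M\le e^Q$.

Take $D'=\lfloor c_2\log M\rfloor$, with $c_2>0$ small enough that $D'\le Q/2$ and $M^{-c_1}\le q_{D'}$. Lemma 2 and (6) give $k\ge K(cD'-O(\log2k))$. If $k\le KD'$, the error term is $o(D')$. In either case $k=\Omega(K\log M)$. ∎
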